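# Revenue Maximization from Samples without Downward Closure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dhangwatnotai, Roughgarden, and Yan showed that one sample per valuation distribution yields a constant fraction of the optimal revenue, provided that the distributions have monotone hazard rate and the feasible sets of winners are downward-closed. We determine, up to constant factors, what remains of this guarantee when the second assumption is dropped.

Suppose that $n$ bidders have independent valuations, that the seller has $N\ge1$ samples from each bidder's distribution, and that the feasible sets are arbitrary except that the seller may serve nobody. The best fraction of the optimal expected revenue that a truthful mechanism can guarantee is then $\Theta(\min\{1,\sqrt{N/n}\})$. The impossibility result holds already for a public project with monotone hazard rate distributions. The matching mechanism works for every such set system and all regular distributions. Thus a single sample loses a factor of $\Theta(\sqrt n)$, and $\Theta(n)$ samples per bidder are necessary and sufficient for a constant factor.

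Both bounds extend to bidders who share a distribution and its samples, as long as each distribution has at least as many samples as bidders. As a consequence, two or more i.i.d. regular bidders admit a prior-independent constant-factor approximation in every downward-closed environment, a setting in which the Single Sample mechanism fails.

**Categories and Subject Descriptors:** F.0 [Theory of Computation]: General

**General Terms:** Economics, Theory

**Keywords:** Prior-independent mechanisms, public projects, sample complexity, lower bounds

## 1. INTRODUCTION

### Prior-Independent Revenue Maximization.

The Single Sample mechanism of Dhangwatnotai, Roughgarden, and Yan [8] groups bidders by a public attribute, removes one bidder from each group, and uses that bidder's bid as a reserve price for the rest of the group. It earns a constant fraction of the optimal revenue under three hypotheses: every group has at least two bidders, the distributions have monotone hazard rate (m.h.r.), and every subset of a feasible set is feasible. The first hypothesis is necessary, and later work has relaxed the second (see e.g. [9]). This paper is about the third.

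Downward closure fails whenever serving one bidder forces the seller to serve another. The standard example is a *public project*, in which everybody wins or nobody does. Myerson's theory [18] identifies the optimal mechanism in such environments. The Single Sample mechanism, however, cannot even be run: the seller can neither discard a reserve bidder nor turn away a bidder who misses the reserve.

The guarantee in [8] holds even against the optimal welfare. That form of it cannot survive, since the optimal revenue of a public project can be an $O(1/\sqrt n)$ fraction of its welfare [16]. This gap affects a fully informed seller too, so it does not tell us what it costs not to know the distributions.

### Our Approach.

We keep the model of [8], compare with the optimal revenue, and assume only that the empty set is feasible. A short argument shows that bids can no longer stand in for samples (Proposition 3.1). We therefore give the seller samples from outside the market, as in Cole and Roughgarden [5].

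> *What fraction of the optimal revenue does a given number of samples guarantee, when the feasible sets are arbitrary?*

### Our Results.

Suppose that $n_a$ bidders have attribute $a$, and that the seller has $N_a\ge n_a$ samples from their common distribution. The answer depends on a single number, the *load*
$$r=\sum_a \frac{n_a}{N_a}.$$
For $n$ distinguishable bidders with $N$ samples each, $r=n/N$.

First, we prove a lower bound. For every choice of the numbers $n_a\le N_a$, no truthful mechanism for the public project guarantees more than a $12/\sqrt r$ fraction of the optimal revenue on m.h.r. distributions (Theorem 3.2). The mechanism may be randomized, and it may know that each distribution is one of two candidates. The order of the bound is unchanged if the seller may exclude any $\sqrt r$ bidders from the project.

Second, we show that the bound is tight. Our *Rank-or-Vote* mechanism earns an $\Omega(1/\sqrt{1+r})$ fraction of the optimal revenue for every set system and all regular distributions (Theorem 4.3). Up to constant factors, the public project is therefore the hardest environment, and regular distributions are no harder in the worst case than m.h.r. ones.

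Third, we return to the setting of [8], with no outside samples. In a downward-closed environment with regular distributions and $d$ attributes, each held by at least two bidders, we obtain an $O(\sqrt d)$-approximation regardless of the number of bidders (Corollary 4.11). For i.i.d. bidders this is a constant, which the Single Sample mechanism does not achieve [8, Section 3.3].

### The Main Ideas.

A bidder in a public project pays only to the extent that it is pivotal. A seller who knows a floor under each valuation can make all bidders pivotal at once, by cancelling the project if anyone bids below its floor. In our lower bound, half of the distributions have such a floor. The other half extend below it with a probability too small to be detected reliably. The seller must then tolerate many low bids, and few bidders remain pivotal.

The mechanism treats the tails and the middle of each distribution separately. In expectation only $O(1+r)$ bids fall outside the range of the samples. We let such bids vote on whether anyone is served, so that the tally fluctuates by $O(\sqrt{1+r})$. High bids vote with their logarithm. Halving such a bid then moves the tally by one unit, whatever its scale.

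In the middle range we score bids by their rank among the samples. The danger is that shared samples bias many scores in the same direction. A Pólya urn calculation shows that this bias is a shrunken average of the scores themselves, so it consumes at most two thirds of the objective. We charge the remaining estimation errors to the tails. This avoids a union bound over the distributions and the logarithmic factor that would come with it.

### Further Related Work.

The closest work is that of Chen, Huang, Majdi, and Yan [4]. Improving on Gonczarowski and Nisan [11], they show that $\tilde\Theta(nk^2/\epsilon^2)$ samples are necessary and sufficient for a small *additive* error $\epsilon$, when valuations lie in $[0,1]$ and the environment has rank $k$. Downward closure saves a factor of $k$. They thus separate the two kinds of environment, but these bounds do not determine the multiplicative loss with few samples. For regular distributions, $(1-\epsilon)$-approximations are known with $\tilde O(n^2\epsilon^{-4})$ samples per bidder in downward-closed environments [7], and with fewer for a single item or a matroid [5, 12]. Hartline [13] surveys robust mechanism design more broadly.

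For i.i.d. bidders, Devanur, Hartline, and Yan [6] treat downward-closed environments that have been symmetrized by a random permutation. Karlin, Nguyen, and Peres [15] show that a natural prior-free benchmark cannot be approximated in an asymmetric one.

Several of our tools have precedents. The scarcity of pivotal agents is classical [1, 17], and it underlies the revenue-to-welfare bounds of Kleinberg and Yuan [16] for known distributions. Cole and Roughgarden [5] prove a lower bound by randomly truncating *upper* tails and computing posterior virtual valuations. We apply their method to lower tails. Scoring a bid by its rank among samples is the surrogate ranking of Hartline and Taggart [14], and ignoring the largest samples follows the guarded reserve of [8].

## 2. PRELIMINARIES

### Environments.

There is a set $E$ of bidders and a collection $\mathcal I\subseteq2^E$ of feasible sets with $\emptyset\in\mathcal I$. We assume that each bidder belongs to some feasible set, since deleting the other bidders only lowers the load. The set $E_a$ of bidders with attribute $a$ has size $n_a\ge1$. Their valuations and the seller's $N_a$ samples are drawn from an unknown distribution $F_a$, and all draws are independent.

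As in [8], each distribution has a positive smooth density on a bounded interval $[l,h]$ with $l\ge0$. We do not assume that $l=0$. We omit the subscript $a$ when it is clear from context.

### Truthful Mechanisms.

A mechanism knows $\mathcal I$ and the attributes, and it sees the samples and nonnegative bids. Payments are nonnegative, losers pay nothing, and winners pay at most their bids. A mechanism is *truthful* if, for all samples and all bids of the others, an honest bid maximizes a bidder's expected utility over the mechanism's coins. By [18], the winning probability $x_i$ is then nondecreasing in $v_i$, and the expected payment is
$$p_i(\mathbf v)=v_ix_i(\mathbf v)-\int_0^{v_i}x_i(t,\mathbf v_{-i})\,dt. \tag{1}$$
Our lower bounds apply to all such mechanisms. The mechanisms we design are monotone for every outcome of their coins and charge each winner its threshold bid. They break ties by a fixed order on $\mathcal I$.

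### Regular Distributions.

The *quantile* of a value $v$ is $q=1-F(v)$, and the *revenue curve* is $R(q)=qF^{-1}(1-q)$. A distribution is *regular* if $R$ is concave. It is *m.h.r.* if $f/(1-F)$ is nondecreasing, which implies regularity. Since $R\ge0$, concavity gives
$$R(q')\ge R(q)\min\Big\{\frac{q'}{q},\frac{1-q'}{1-q}\Big\}. \tag{2}$$
The *odds* of $v$ are $o(v)=F(v)/(1-F(v))$, and $V(\cdot)$ denotes the inverse function. We have $V(o)/o=R(q)/(1-q)$ at $q=1/(1+o)$. Hence (2) implies
$$V(t\cdot o)\le t\cdot V(o)\qquad\text{for all }t\ge1. \tag{3}$$

The quantile of the $j$th largest of $m$ draws has distribution $\mathrm{Beta}(j,m+1-j)$. The next lemma is a variant, for order statistics, of the random reserve bound in [8].

**Lemma 2.1** *Let $F$ be regular, and let $Q$ have a Beta distribution with positive integer parameters and mean $u$. Then $\mathbf E[R(Q)]\ge R(u)/3$.*

PROOF. By (2),
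$$\mathbf E[R(Q)]\ge R(u)\Big(1-\frac{\mathbf E|Q-u|}{2u(1-u)}\Big).$$
Let $M\ge2$ be the sum of the parameters. Then $\mathrm{Var}(Q)=u(1-u)/(M+1)$ and $u(1-u)\ge(M-1)/M^2$. The fraction is therefore at most $M/(2\sqrt{M^2-1})<2/3$. □

### Bayesian-Optimal Auctions.

For $\mathbf y\in\mathbb R^E$, define
$$W(\mathbf y)=\max_{S\in\mathcal I}\sum_{i\in S}y_i .$$
This function is nonnegative, nondecreasing, convex, positively homogeneous, and subadditive.

Let $\mathrm{OPT}$ be the largest expected revenue of a truthful mechanism that knows the distributions. For regular distributions, Myerson [18] shows that it is attained by a deterministic mechanism of the following form. Bidder $i$ wins when its quantile $q_i$ is below a threshold $\theta_i\in[0,1]$ determined by the other bids, and
$$\mathrm{OPT}=\sum_i\mathbf E[R_i(\theta_i)]. \tag{4}$$
Its winners are feasible. Therefore, for any bounded functions $g_i$,
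$$\sum_i\mathbf E\int_0^{\theta_i}g_i(q)\,dq\le\mathbf E\,W\big((g_i(q_i))_{i\in E}\big). \tag{5}$$

**Lemma 2.2**

*(a) If $\mathbf X_1,\dots,\mathbf X_k$ are independent random vectors with mean zero, then $\mathbf E\,W(\sum_jt_j\mathbf X_j)$ is nondecreasing in each $t_j\ge0$.*

*(b) If the $y_i$ are independent and nonnegative, and $\sum_i\Pr[y_i>0]\le k$, then $\sum_i\mathbf E[y_i]\le(1+k)\,\mathbf E\,W(\mathbf y)$.*

PROOF. In (a), the expectation is convex in $t_j$, and by Jensen's inequality it is minimized at $t_j=0$. For (b), note that
$$W(\mathbf y)\ge\max_iy_i\ge\sum_i\frac{y_i}{1+|\{j\ne i:y_j>0\}|},$$
and apply independence and Jensen's inequality to each term. □

## 3. LOWER BOUNDS FOR PUBLIC PROJECTS

In this section $\mathcal I=\{\emptyset,E\}$. All bidders have the same winning probability $x(\mathbf v)$, which must therefore be nondecreasing in every bid.

### 3.1 Warm-Up: No Outside Samples

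A standard scaling argument rules out prior-independent guarantees for a lone bidder (cf. [10]). In a public project it applies to any number of i.i.d. bidders.

**Proposition 3.1** *Let $H>1$. For every truthful mechanism without samples, there is a $\theta\in[1,H]$ such that the mechanism earns at most $\frac{3}{2\ln H}\cdot\mathrm{OPT}$ when the $n$ valuations are i.i.d. uniform on $[\theta,2\theta]$.*

PROOF. By (1) and monotonicity,
$$p_i(\mathbf v)\le v_i\int_0^1\big(x(\mathbf v)-x(t\mathbf v)\big)\,dt.$$
Fix $\boldsymbol\xi\in[1,2]^n$. The function $\sigma\mapsto x(e^\sigma\boldsymbol\xi)$ is nondecreasing with values in $[0,1]$, so $x(e^\sigma\boldsymbol\xi)-x(te^\sigma\boldsymbol\xi)$ integrates over $\sigma$ to at most $\ln(1/t)$. Thus
$$\int_0^{\ln H}e^{-\sigma}p_i(e^\sigma\boldsymbol\xi)\,d\sigma\le\xi_i.$$
Sum over $i$ and average over a uniform $\boldsymbol\xi$. For some $\theta=e^\sigma$, the revenue is at most $3n\theta/(2\ln H)$. A seller who knows $\theta$ earns $n\theta$ by requiring every bid to be at least $\theta$. □

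### 3.2 Outside Samples

**Theorem 3.2 (Lower Bound)** *Fix any numbers $N_a\ge n_a\ge1$, with load $r$. For every truthful mechanism for the public project, there are m.h.r. distributions on which its expected revenue is at most $\frac{12}{\sqrt r}\cdot\mathrm{OPT}$.*

PROOF. For attribute $a$, let $k=n_a+N_a$ and $\epsilon=\epsilon_a=1/(2k)$. Choose an integer $\gamma$ with $2^{-\gamma}\le\epsilon/2$, and let
$$G(u)=\epsilon u+(1-\epsilon)u^\gamma,\qquad u\in[0,1].$$
Let $G^+$ be $G$ conditioned on $[\frac12,1]$. The density $g$ of $G$ is nondecreasing and at least $\epsilon$, so both distributions are m.h.r. Since $G(\frac12)\le\epsilon$, we have
$$\alpha:=\big(1-G(\tfrac12)\big)^k\ge\tfrac12.$$

Independently for each attribute, choose $G$ or $G^+$ by a fair coin, and let $F_a$ be the chosen distribution scaled by $\epsilon_a$. Put $\mu=\sum_an_a\epsilon_a\ge r/4$. A seller who sees the coins can require a bid of at least $\epsilon_a/2$ from each bidder whose coin chose $G^+$. The project is then always built, so
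$$\mathbf E[\mathrm{OPT}]\ge\mu/4. \tag{6}$$

Now consider a seller who does not see the coins. Before scaling, the $k$ valuations and samples of attribute $a$ have joint density
$$\pi(\mathbf u)=\tfrac12\Big(1+\alpha^{-1}\mathbf 1\big[\min_ju_j\ge\tfrac12\big]\Big)\prod_jg(u_j).$$
By (1) and Fubini's theorem, a bidder $i\in E_a$ has expected payment $\mathbf E[x\,\epsilon_a\psi_i]$, where
$$\psi_i=u_i-\frac{1}{\pi(\mathbf u)}\int_{u_i}^1\pi(t,\mathbf u_{-i})\,dt .$$
Taking $x\equiv1$ in this identity shows that $\mathbf E[\psi_i]=0$.

Let $\varphi(u)=u-(1-G(u))/g(u)$. Substituting for $\pi$ gives $\psi_i=\varphi(u_i)-\chi_i$, where
$$\chi_i=\frac{1-G(\frac12)}{\alpha\,g(u_i)}\cdot\mathbf 1\big[u_i\text{ is the only one of the $k$ draws below }\tfrac12\big].$$
Under $G$, the variable $\varphi$ has mean zero and second moment at most $1+\int_0^1 du/g(u)\le2/\epsilon$. Since $\pi\le\frac32\prod_jg(u_j)$,
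$$\mathbf E\Big[\Big(\sum_{i\in E_a}\varphi(u_i)\Big)^2\Big]\le\frac{3n_a}{\epsilon}.$$
At most one $\chi_i$ with $i\in E_a$ is nonzero, so
$$\mathbf E\Big[\Big(\sum_{i\in E_a}\chi_i\Big)^2\Big]\le\frac{n_a}{2}\int_0^{1/2}\frac{4\,du}{g(u)}\le\frac{n_a}{\epsilon}.$$

Hence the variables $\Psi_a=\epsilon_a\sum_{i\in E_a}\psi_i$ are independent, have mean zero, and satisfy $\mathbf E[\Psi_a^2]\le8n_a\epsilon_a$. The expected revenue is
$$\mathbf E\Big[x\sum_a\Psi_a\Big]\le\tfrac12\,\mathbf E\Big|\sum_a\Psi_a\Big|\le\sqrt{2\mu}.$$
By (6), this is at most $(12/\sqrt r)\,\mathbf E[\mathrm{OPT}]$. Some outcome of the coins therefore satisfies the claim. □

**Remark 3.3 (Limited Exclusion)** Suppose that the seller may also serve any set that omits at most $t$ bidders. Since $\epsilon_a|\psi_i|\le3$, the bound on the revenue rises by at most $3t$, and the fraction in the theorem becomes $12/\sqrt r+48t/r$. With one sample from each of $n$ distinguishable bidders, the loss remains $\Omega(\sqrt n)$ even if any $\sqrt n$ bidders can be excluded.

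## 4. A MATCHING REVENUE GUARANTEE

Section 4.1 defines the mechanism. Section 4.2 bounds OPT by three quantities, one for each tail and one for the middle. Sections 4.3 and 4.4 bound these quantities and complete the proof. Section 4.5 applies the result to downward-closed environments.

### 4.1 The Rank-or-Vote Mechanism

Call an attribute *large* if $N_a\ge40$. For a large attribute, put $m=m_a=\lfloor N_a/2\rfloor$ and form two disjoint blocks of $m$ samples. Sort the first block as $s_1\ge\dots\ge s_m$ and the second as $t_1\ge\dots\ge t_m$. Note that $n_a\le2m+1$.

Every bidder whose attribute is not large receives one sample of its own. We call it a *solo* bidder and treat it as a separate attribute with $n_a=m_a=1$. After this splitting, define
$$u_j=\frac{j}{m+1},\qquad r_a=\frac{n_a}{m_a}\le3,\qquad D=1+\sum_ar_a\le40(1+r).$$
Let $\Delta=C_0\sqrt D$, where $C_0$ is a sufficiently large absolute constant. Until the last step of the proof, the constants hidden by $O(\cdot)$ do not depend on $C_0$.

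**Definition 4.1 (Ranking)**

(1) For each large attribute, let $\hat R$ be the least concave function on $[0,1]$ that lies on or above $(0,0)$, $(1,0)$, and the points $(u_j,u_js_j)$ for $20\le j\le m$. Let $c_j\ge0$ be the drop in its slope at $u_j$.

(2) Give each bidder with that attribute the score $z_i=\sum_jc_j(\mathbf 1[v_i\ge t_j]-u_j)$. Solo bidders have score zero.

(3) Serve a feasible set of maximum total score.

Define $\Lambda(u,u')=\min\{u(1-u'),u'(1-u)\}$. We will use the identities
$$\hat R(u)=\sum_jc_j\Lambda(u,u_j),\qquad\hat R(u_j)=u_js_j\ \text{ whenever }c_j>0. \tag{7}$$

**Definition 4.2 (Voting)** Each bidder has a *weight* $w_i(v_i)\ge0$ and a *vote* $\lambda_i(v_i)$, both nondecreasing in its bid.

(1) Find a feasible set $S$ of maximum total weight.

(2) Compute the tally $T=\sum_{i\in E}\lambda_i(v_i)$, and draw $\tau$ uniformly from $[-2\Delta,2\Delta]$.

(3) Serve $S$ if $T\ge\tau$, and serve nobody otherwise.

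We use two choices of weights and votes.

* *Low Voting.* For a large attribute, $w(v)=s_m\mathbf 1[v\ge s_m]$ and $\lambda(v)=\mathbf 1[v\ge s_m]-u_m$. Solo bidders have zero weight and vote.
* *High Voting.* For a large attribute, $w(v)=v\,\mathbf 1[v\ge s_1]$. Put $\ell(v)=(1+\log_2(v/s_1))\mathbf 1[v\ge s_1]$, and let $\lambda(v)=\ell(v)-\frac1m\sum_j\ell(t_j)$. A solo bidder with sample $s$ has $w(v)=v$ and $\lambda(v)=\log_2(v/s)$, where $\lambda(0)=-\infty$.

Both choices satisfy
$$\lambda(v')\le\lambda(v)-1\qquad\text{whenever }0\le v'<w(v)/2. \tag{8}$$

The *Rank-or-Vote* mechanism runs Ranking, Low Voting, or High Voting, each with probability $1/3$. In all three, a winner that raises its bid still wins, so the mechanism is truthful. We denote the three expected revenues by $\mathrm{Rev}_{\rm rank}$, $\mathrm{Rev}_{\rm low}$, and $\mathrm{Rev}_{\rm high}$.

**Theorem 4.3 (Arbitrary Feasible Sets)** *In every environment with $\emptyset\in\mathcal I$, regular distributions, and $N_a\ge n_a$ samples of each attribute, the Rank-or-Vote mechanism has expected revenue $\Omega(\mathrm{OPT}/\sqrt{1+r})$.*

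### 4.2 Splitting the Optimal Revenue

Let $q_i$ be the quantile of $v_i$, and put
$$b_i=v_i\cdot\mathbf 1\big[u_1/(2D)\le q_i\le u_1\big].$$
For a bidder with a large attribute $a$, let $\beta_i$ be the minimum of the first block and the $n_a$ valuations of that attribute. For a solo bidder, let $\beta_i=0$. The three quantities are
$$\mathrm{HIGH}=\mathbf E\,W(\mathbf b),\qquad\mathrm{MID}=\mathbf E\,W(\mathbf z),\qquad\mathrm{LOW}=\mathbf E\,W(\boldsymbol\beta).$$

Write $q_0=u_1/D$ and $B_i(q)=\mathbf E[b_i\mathbf 1[q_i\le q]]$. For $q_0\le q\le u_1$, the quantiles in $[q/2,q]$ alone give $B_i(q)\ge R_i(q)/2$. Summed over all bidders, the numbers $q_0$ total at most $1$ and the numbers $u_1$ total at most $D-1$. Lemma 2.2(b) therefore yields
$$\sum_iR_i(q_0)\le4\,\mathrm{HIGH},\qquad\sum_iR_i(u_1)\le2\sum_i\mathbf E[b_i]\le2D\cdot\mathrm{HIGH}. \tag{9}$$

We next describe the joint distribution of the scores. The *cell* of a bidder with a large attribute is the number $k\in\{0,\dots,m\}$ of second-block samples above its valuation. By (7), its score is the slope of $\hat R$ on $(u_k,u_{k+1})$. These $m+1$ slopes sum to zero.

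The cells of an attribute follow a Pólya urn (cf. [2]), because each new valuation is equally likely to fall in any gap among the second block and the earlier valuations. Equivalently, the $i$th bidder draws a fresh uniform cell with probability $(m+1)/(m+i)$, and otherwise copies a uniformly chosen earlier bidder. Copying partitions $E_a$ into *clusters*. Given the partition, the clusters have independent uniform cells. The $i$th bidder is alone in its cluster with probability
$$\frac{m+1}{m+i}\prod_{j=i+1}^{n_a}\Big(1-\frac1{m+j}\Big)=\frac{m+1}{m+n_a}\ge\frac13 .$$

**Lemma 4.4** *Let $z_i^*=\hat R'(q_i)$, with $z_i^*=0$ for solo bidders. Then $\mathbf E\,W(\mathbf z^*)\le3\,\mathrm{MID}$.*

PROOF. Condition on the first blocks. By Jensen's inequality, replacing the scores of all non-singleton clusters by their mean, zero, does not increase $\mathbf E\,W(\mathbf z)$. The resulting vector is distributed as $(z_i^*\mathbf 1[i\text{ is alone}])_i$, with $\mathbf z^*$ independent of the partition. Apply Jensen's inequality again to average over the partition. This replaces each indicator by a number that is at least $1/3$, and Lemma 2.2(a) finishes the proof. □

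**Lemma 4.5 (Decomposition)** $\mathrm{OPT}\le48\,\mathrm{HIGH}+18\,\mathrm{MID}+e^4\,\mathrm{LOW}$.

PROOF. Consider a large attribute and an index $20\le j\le m$. We have $s_j=R(Q)/Q$ with $Q\sim\mathrm{Beta}(j,m+1-j)$. Absorbing $1/Q$ into the density gives
$$\mathbf E[s_j]=\frac m{j-1}\,\mathbf E[R(Q')],\qquad Q'\sim\mathrm{Beta}(j-1,m+1-j).$$
The mean of $Q'$ is $(j-1)/m\le u_j$. Lemma 2.1 now gives $\mathbf E[s_j]\ge F^{-1}(1-u_j)/3$, and hence $\mathbf E[\hat R(u_j)]\ge R(u_j)/3$.

We claim that, for every $q$,
$$R(q)\le2R(q_0)+40B(q)+6\,\mathbf E[\hat R(q)]+qV(1/m), \tag{10}$$
where the last two terms are omitted for solo bidders. There are four cases.

* If $q\le q_0$, then $R(q)\le2R(q_0)$ by (2).
* If $q_0\le q\le20u_1$, then $R(q)\le20R(\min\{q,u_1\})\le40B(q)$. These first two cases cover solo bidders.
* If $u_j\le q\le u_{j+1}$ with $20\le j<m$, then $R(u_j)$ and $R(u_{j+1})$ are both at least $R(q)/2$, by (2). Since $\hat R$ is concave, $\mathbf E[\hat R(q)]\ge R(q)/6$.
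* If $q\ge u_m$, then $R(q)\le qV(1/m)$.

Substitute (10) into (4). By (9), the first term contributes at most $8\,\mathrm{HIGH}$. We apply (5) to the other three. The second contributes at most $40\,\mathrm{HIGH}$. By Jensen's inequality and Lemma 4.4, the third contributes at most $6\,\mathbf E\,W(\mathbf z^*)\le18\,\mathrm{MID}$. Finally, $\beta_i\ge V(1/m)$ with probability $(1+1/m)^{-(m+n_a)}\ge e^{-4}$. The fourth term therefore contributes at most $e^4W(\mathbf E[\boldsymbol\beta])\le e^4\,\mathrm{LOW}$. □

### 4.3 The Two Tails

Let $T_a=\sum_{i\in E_a}\lambda_i(v_i)$. For $i\in E_a$, define $\tilde w_i=w_i(v_i)\mathbf 1[|T_a|\le\Delta/2]$.

**Lemma 4.6** *If every $T_a$ has mean zero and $\sum_a\mathbf E[T_a^2]\le\Delta^2/100$, then Voting earns at least $\mathbf E\,W(\tilde{\mathbf w})/(16\Delta)$.*

PROOF. Suppose that $|T|\le\Delta$. With probability $1/(4\Delta)$, the cutoff $\tau$ lies in $(T-1,T]$. In that event $S$ is served, and by (8) each of its members pays at least half its weight. The revenue is thus at least
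$$\frac1{8\Delta}\,\mathbf E\big[W(\tilde{\mathbf w})\mathbf 1[|T|\le\Delta]\big].$$
Let $\mu=\mathbf E\,W(\tilde{\mathbf w})$. It remains to show that the event $|T|>\Delta$ contributes at most $\mu/2$ to this expectation.

Let $Y_a$ be the value of $W(\tilde{\mathbf w})$ after the coordinates outside $E_a$ are set to zero. Call $a$ *heavy* if $Y_a>2\mu$. Let $U$ be the value of $W(\tilde{\mathbf w})$ after the heavy attributes are set to zero. Then $W(\tilde{\mathbf w})\le U+\sum_{a\text{ heavy}}Y_a$.

By Markov's inequality, with probability at least $1/2$ no attribute is heavy. Since the attributes are independent,
$$\sum_a\mathbf E[Y_a;\ a\text{ heavy}]\le2\sum_a\mathbf E[Y_a;\ \text{only $a$ is heavy}]\le2\mu .$$
If $Y_a>0$ and $|T|>\Delta$, then $|T-T_a|>\Delta/2$. The latter event is independent of $Y_a$ and has probability at most $0.04$. The heavy attributes therefore contribute at most $0.08\mu$.

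Let $U_a$ be the value of $U$ after attribute $a$ is also set to zero. Evaluating $U_a$ on the set that attains $U$ shows that $0\le U-U_a\le2\mu$ and $\sum_a(U-U_a)\le U$. The Efron–Stein inequality [3] gives
$$\mathrm{Var}(U)\le\sum_a\mathbf E[(U-U_a)^2]\le2\mu^2,$$
so $\mathbf E[U^2]\le3\mu^2$. Since $\Pr[|T|>\Delta]\le0.01$, the Cauchy–Schwarz inequality bounds the contribution of $U$ by $0.18\mu$. □

**Lemma 4.7 (Tails)** $\mathrm{LOW}\le64\Delta\cdot\mathrm{Rev}_{\rm low}$ *and* $\mathrm{HIGH}\le96\Delta\cdot\mathrm{Rev}_{\rm high}$.

PROOF. *Low Voting.* For a large attribute, let $X$ count the valuations below $s_m$. Its factorial moments are
$$\mathbf E[X(X-1)\cdots(X-p+1)]=\frac{n_a(n_a-1)\cdots(n_a-p+1)\,p!}{(m+1)\cdots(m+p)}\le p!\,r_a^p. \tag{11}$$
Thus $T_a=n_a/(m+1)-X$ has mean zero and second moment $O(r_a)$, and Lemma 4.6 applies.

The event $X=0$ says that the smallest of $m+n_a$ draws is a sample. It has probability at least $1/4$ and is independent of the value $\beta_i$ of that draw. When it occurs, $|T_a|\le3$ and $\tilde w_i=\beta_i$ for all $i\in E_a$. Hence $\mathbf E[\tilde{\mathbf w}\mid\boldsymbol\beta]\ge\boldsymbol\beta/4$, and Jensen's inequality gives $\mathbf E\,W(\tilde{\mathbf w})\ge\mathrm{LOW}/4$.

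*High Voting.* For a large attribute, $\mathbf E[1/o(s_1)]=1/(m-1)$. By (3), a fresh draw $v$ satisfies
$$\Pr[v\ge ts_1]\le\Pr[o(v)\ge t\,o(s_1)]\le\frac1{(m-1)t}\qquad\text{for }t\ge1.$$
Therefore $\mathbf E[\ell(v)^2]=O(1/m)$. Given the first block, $T_a$ has mean zero and variance $(n_a+n_a^2/m)\mathrm{Var}(\ell(v))$. It follows that $\mathbf E[T_a^2]=O(r_a)$.

For a solo bidder, $T_a$ is symmetric about zero, and (3) gives $|T_a|\le|\log_2o(v)|+|\log_2o(s)|$. Log-odds have a logistic distribution, so $\mathbf E[T_a^2]=O(1)$. Lemma 4.6 again applies.

Let $I_a$ indicate the event $s_1\le V(m)$, with $I_a=1$ for solo bidders. This event is independent of the valuations, and its probability is at least $(1+1/m)^{-m}\ge1/3$. When it occurs, $w_i(v_i)\ge b_i$ for all $i\in E_a$. By subadditivity and Jensen's inequality,
$$\mathbf E\,W(\tilde{\mathbf w})\ge\tfrac13\mathrm{HIGH}-\sum_a\sum_{i\in E_a}\mathbf E\big[b_i;\ |T_a|>\Delta/2\big]. \tag{12}$$

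If $b_i>0$, then $m\le o(v_i)\le4Dm$. In this case (3) gives $|T_a|\le3+\log_2D+\xi_i$, where
$$\xi_i=\max\{0,\log_2(m/o(s_1))\}+|T_a-\ell(v_i)|$$
for a large attribute, and $\xi_i=|\log_2o(s)|$ for a solo bidder. The variable $\xi_i$ is independent of $v_i$. Its second moment is $O(1)$, by the bounds above and the fact that $\mathbf E[m/o(s_1)]\le2$.

For large $C_0$ we have $3+\log_2D\le\Delta/4$. By Chebyshev's inequality and (9), the sum in (12) is then at most
$$O(\Delta^{-2})\sum_i\mathbf E[b_i]\le\mathrm{HIGH}/6.$$
Thus $\mathbf E\,W(\tilde{\mathbf w})\ge\mathrm{HIGH}/6$. □

### 4.4 The Middle Range

Let $L=C_0D^{1/4}$. For a large attribute and $20\le j\le m$, put
$$\rho_j=o(s_j)\cdot\frac{u_j}{1-u_j},$$
which measures how far $s_j$ overshoots its intended position. We give index $j$

* *type 0* if $\rho_j\le L$;
* *type 1* if $\rho_j>L$ and $o(s_j)>1$;
* *type 2* if $\rho_j>L$ and $o(s_j)\le1$.

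Types depend only on the first blocks and are used only in the analysis. Splitting the sums over $j$ by type gives $\mathbf z=\mathbf z^0+\mathbf z^1+\mathbf z^2$ and $\hat R=\hat R^0+\hat R^1+\hat R^2$. Each part of a score is monotone in the bidder's cell and has mean zero over a uniform cell.

Let $\mathbf x$ be the allocation of Ranking. Let $\mathcal G_i$ consist of all first blocks and the cells of all bidders other than $i$. Define
$$\Phi=\sum_i\mathbf E\big[\mathrm{Cov}(x_i,z_i^0\mid\mathcal G_i)\big].$$
Each covariance is nonnegative, because both variables are nondecreasing in $v_i$. We compare $\Phi$ first with the scores and then with the revenue.

**Lemma 4.8 (Bias of Shared Samples)** $\mathbf E[\mathbf x\cdot\mathbf z^0]\le\Phi+\frac23\mathrm{MID}$.

PROOF. Condition on the first blocks. For a large attribute, let $M=m+n_a$ and $Z_a=\sum_{i\in E_a}z_i^0$. By the urn description and exchangeability, $\mathbf E[z_i^0\mid\mathcal G_i]=(Z_a-z_i^0)/M$. Therefore
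$$z_i^0=\frac M{M+1}\big(z_i^0-\mathbf E[z_i^0\mid\mathcal G_i]\big)+\frac{n_a}{M+1}\cdot\frac{Z_a}{n_a}.$$
Multiply by $x_i$, sum over $i$, and take expectations. The first terms contribute at most $\Phi$.

Let $\bar{\mathbf z}$ be the vector that equals $Z_a/n_a$ on each $E_a$. Its blocks are independent with mean zero, and $n_a/(M+1)\le2/3$. By Lemma 2.2(a), the second terms contribute at most $\frac23\mathbf E\,W(\bar{\mathbf z})$. The vector $\bar{\mathbf z}$ is the average of $\mathbf z^0$ over all permutations within attributes. Each permuted vector has the same distribution as $\mathbf z^0$, so convexity gives $\mathbf E\,W(\bar{\mathbf z})\le\mathbf E\,W(\mathbf z^0)$.

It remains to show that $\mathbf E\,W(\mathbf z^0)\le\mathbf E\,W(\mathbf z)$. Let $g$ and $g'$ be nonincreasing functions of a uniform cell, with $\mathbf E[g']=0$, and let $f$ be convex with right derivative $f_+$. Then
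$$\mathbf E f(g+g')\ge\mathbf E f(g)+\mathbf E[f_+(g)\,g']\ge\mathbf E f(g),$$
because two nonincreasing functions of one random variable have nonnegative covariance. Condition on the clusters and apply this inequality to one cluster at a time, with $g=z^0$ and $g'=z^1+z^2$. □

**Lemma 4.9** $\Phi\le6L^2\,\mathrm{Rev}_{\rm rank}+O(D/L^4)\cdot\mathrm{OPT}$.

PROOF. The function $\hat R^0$ is piecewise linear and vanishes at $0$ and $1$. At each of its kinks, (7) and (3) give $\hat R^0(u_j)\le u_js_j\le LR(u_j)$. Since $R$ is concave, $\hat R^0\le LR$ everywhere.

For a large attribute and a set $A\subseteq E_a$, let $X_k(A)$ count the bidders in $A$ with valuation at least $t_k$. Put
$$\Gamma(A)=\max_{1\le k\le m}\max\Big\{\frac{X_k(A)}k,\ \frac{|A|-X_k(A)}{m+1-k}\Big\},\qquad\Gamma_i=\Gamma(E_a\setminus\{i\}).$$
Fix $i\in E_a$ and condition on $\mathcal G_i$. The probability that $v_i\ge t_k$ is
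$$\hat u_k=\frac{k+X_k(E_a\setminus\{i\})}{m+n_a}.$$
Hence $\hat u_k\le(1+\Gamma_i)u_k$ and $1-\hat u_k\le(1+\Gamma_i)(1-u_k)$.

If $x_i$ does not depend on the cell of $i$, its covariance with $z_i^0$ is zero. Otherwise $x_i=\mathbf 1[v_i\ge t_j]$ for an index $j$ determined by $\mathcal G_i$, and
$$\mathrm{Cov}(x_i,z_i^0\mid\mathcal G_i)=\sum_{k\text{ of type }0}c_k\Lambda(\hat u_j,\hat u_k)\le(1+\Gamma_i)\hat R^0(\hat u_j)\le(1+\Gamma_i)LR(\hat u_j).$$
The order statistics of i.i.d. draws are independent of their relative order. Given $\mathcal G_i$, the quantile of the price $t_j$ therefore has a Beta distribution with positive integer parameters and mean $\hat u_j$. By Lemma 2.1, $\mathbf E[p_i\mid\mathcal G_i]\ge R(\hat u_j)/3$. Using $1+\Gamma_i\le2L+\Gamma_i^6/L^5$, we obtain
$$\Phi\le6L^2\,\mathrm{Rev}_{\rm rank}+\frac3{L^4}\sum_i\mathbf E[\Gamma_i^6p_i]. \tag{13}$$

To bound the last sum, let $A$ contain each member of $E_a$ independently with probability $1/2$. Given all draws and the event $i\notin A$, Jensen's inequality shows that the expectation of $\Gamma(A)^6$ is at least $(\Gamma_i/2)^6$. So
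$$\sum_{i\in E_a}\mathbf E[\Gamma_i^6p_i]\le128\,\mathbf E\Big[\Gamma(A)^6\sum_{i\in E_a\setminus A}p_i\Big]\le128\,\mathbf E[\Gamma(E_a)^6]\cdot\mathrm{OPT}.$$
For the second inequality, condition on $A$, the valuations in $A$, and all samples. This fixes $\Gamma(A)$, which is at most $\Gamma(E_a)$. Ranking with these inputs hard-wired, and with no charge to the bidders in $A$, is a truthful mechanism for the original environment. Its expected revenue is therefore at most OPT.

Finally, the numbers of bidders in the $m+1$ cells are exchangeable, and each is distributed as the variable $X$ in (11). The ratios that define $\Gamma(E_a)$ are running averages of these numbers, taken from either end, so they form two reverse martingales. Doob's maximal inequality and (11) give
$$\mathbf E[\Gamma(E_a)^6]\le2(6/5)^6\,\mathbf E[X^6]=O(r_a).$$
Summing over the attributes in (13) proves the lemma. □

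The indices of types 1 and 2 can be charged to the tails.

**Lemma 4.10 (Overestimates)** $\mathbf E\,W(\mathbf z^1)\le O(D/L^4)\cdot\mathrm{HIGH}$ *and* $\mathbf E\,W(\mathbf z^2)\le128\,\mathrm{LOW}$.

PROOF. Write $k=m+1-j$.

*Type 1.* The variable $\rho_j$ is distributed as the average of $k$ standard exponentials divided by an independent average of $j$ standard exponentials. Chernoff bounds show that, for all $t$ above an absolute constant,
$$\Pr[\rho_j>t]\le\big(\sqrt t\,e^{1-\sqrt t}\big)^k+\big(e/\sqrt t\big)^j\le t^{-5k}+t^{-j/4}.$$
Since $k\ge1$ and $j\ge20$, integrating and summing gives
$$\sum_{j=20}^m\min\{j,k\}\,\mathbf E[\rho_j;\ \rho_j>L]=O(L^{-4}). \tag{14}$$

If $j$ has type 1, then (3) yields two bounds:
$$u_js_j\le\rho_jR(u_j)\le\rho_j\,j\,R(u_1),$$
$$u_js_j\le u_j\,o(s_j)V(1)=\rho_j\,k\,u_1V(1)\le\rho_j\,k\,R(u_1).$$
A single bidder's cell is uniform. Given the first block, the positive part of $z_i^1$ thus has expectation $\max_u\hat R^1(u)$. By (7), this is at most the sum of $u_js_j$ over the indices of type 1. Now (14) and (9) give
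$$\mathbf E\,W(\mathbf z^1)\le\sum_i\mathbf E[\max\{z_i^1,0\}]\le O(L^{-4})\sum_iR_i(u_1)\le O(D/L^4)\cdot\mathrm{HIGH}.$$

*Type 2.* For a large attribute, let $\omega$ be the largest value of $o(s_j)$ over its indices of type 2, or zero if there are none. Let $j^*$ be the smallest index of type 2 with $c_{j^*}>0$. By (7),
$$z_i^2\le\sum_{j\ge j^*}c_j(1-u_j)\le\frac{\hat R(u_{j^*})}{u_{j^*}}=s_{j^*}\le V(\omega).$$
If there is no such index, then $z_i^2=0\le V(\omega)$.

We claim that $\Pr[\omega\ge y]\le e^{-my/32}$ for every $y>0$. An index of type 2 satisfies $Lk/m<o(s_j)\le1$. Thus $\omega$ is either zero or in $(L/m,1]$, and it suffices to treat $L/m\le y\le1$.

Suppose that $j$ has type 2 and that $2^py\le o(s_j)<2^{p+1}y$ for an integer $p\ge0$. Then $F(s_j)\ge o(s_j)/2\ge2^{p-1}y$. The number of first-block samples $s$ with $F(s)\le2^{p-1}y$ is therefore at most $k<2^{p+1}my/L$. This is at most half of its mean, which is $2^{p-1}my$. By a Chernoff bound, and since $my\ge L\ge32$,
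$$\Pr[\omega\ge y]\le\sum_{p\ge0}e^{-2^pmy/16}\le e^{-my/32},$$
as claimed.

On the other hand, for $i\in E_a$,
$$\Pr[128\,o(\beta_i)\ge y]=(1+y/128)^{-(m+n_a)}\ge e^{-my/32}.$$
By (3), $V(\omega)$ is stochastically dominated by $128\beta_i$. Both quantities are constant within an attribute and independent across attributes. Since $W$ is nondecreasing, $\mathbf E\,W(\mathbf z^2)\le128\,\mathrm{LOW}$. □

*Proof of Theorem 4.3:* Ranking maximizes the total score, so
$$\mathrm{MID}=\mathbf E[\mathbf x\cdot\mathbf z]\le\mathbf E[\mathbf x\cdot\mathbf z^0]+\mathbf E\,W(\mathbf z^1)+\mathbf E\,W(\mathbf z^2).$$
We have $D/L^4=C_0^{-4}$. Lemmas 4.8, 4.9, and 4.10 give
$$\tfrac13\mathrm{MID}\le6L^2\,\mathrm{Rev}_{\rm rank}+O(C_0^{-4})\,\mathrm{OPT}+O(\mathrm{HIGH}+\mathrm{LOW}).$$
Substitute this into Lemma 4.5 and apply Lemma 4.7:
$$\mathrm{OPT}\le O(L^2)\,\mathrm{Rev}_{\rm rank}+O(\Delta)\,(\mathrm{Rev}_{\rm low}+\mathrm{Rev}_{\rm high})+O(C_0^{-4})\,\mathrm{OPT}.$$
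Fix $C_0$ large enough that the last term is at most $\mathrm{OPT}/2$. Both $L^2$ and $\Delta$ are then $O(\sqrt{1+r})$, and the theorem follows. □

Together, Theorems 3.2 and 4.3 show that the optimal worst-case guarantee is $\Theta(1/\sqrt{1+r})$ for every choice of the numbers $n_a\le N_a$, for regular and m.h.r. distributions alike.

### 4.5 Downward-Closed Environments

When bidders can be discarded, their bids can again serve as samples.

**Corollary 4.11 (No Outside Samples)** *There is a truthful mechanism without outside samples that earns $\Omega(\mathrm{OPT}/\sqrt d)$ in every downward-closed environment with regular distributions and $d$ attributes, each held by at least two bidders. In particular, it earns a constant fraction of OPT from two or more i.i.d. regular bidders.*

PROOF. For an attribute held by $\kappa$ bidders, keep $\lfloor\kappa/2\rfloor$ of them, chosen uniformly at random. The others lose, and their bids become samples. Run Rank-or-Vote on the kept bidders. This mechanism is truthful, it is feasible by downward closure, and its load is at most $d$.

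By [18], OPT is the expected maximum of $\sum_{i\in S}R_i'(q_i)$ over $S\in\mathcal I$. By downward closure, a maximizing set contains no negative terms. Each of its members is kept with probability at least $1/3$, independently of the valuations. The optimal revenue from the kept bidders is therefore at least $\mathrm{OPT}/3$ in expectation, and Theorem 4.3 completes the proof. □

**Remark 4.12** We do not claim that the dependence on $d$ in Corollary 4.11 is tight, since the environment in Theorem 3.2 is not downward-closed. Our results also do not determine the optimal guarantee for arbitrary set systems when an attribute has fewer samples than bidders. We have not optimized the constants.

## 5. REFERENCES

[1] N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92(2):318–342, 2000.

[2] D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1(2):353–355, 1973.

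[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] Z. Chen, Z. Huang, D. Majdi, and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. arXiv:2205.08062, 2022.

[5] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. In *STOC '14*.

[6] N. R. Devanur, J. D. Hartline, and Q. Yan. Envy freedom and prior-free mechanism design. *Journal of Economic Theory*, 156:103–143, 2015.

[7] N. R. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. In *STOC '16*. Full version arXiv:1511.02296.

[8] P. Dhangwatnotai, T. Roughgarden, and Q. Yan. Revenue maximization with a single sample. In *EC '10*.

[9] Y. Feng and Y. Jin. Beyond regularity: Simple versus optimal mechanisms, revisited. arXiv:2411.03583, 2024.

[10] A. V. Goldberg, J. D. Hartline, A. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior*, 55(2):242–269, 2006.

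[11] Y. A. Gonczarowski and N. Nisan. Efficient empirical revenue maximization in single-parameter auction environments. In *STOC '17*.

[12] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. In *STOC '19*.

[13] J. D. Hartline. Robustness in mechanism design. arXiv:2610.01805, 2026.

[14] J. D. Hartline and S. Taggart. Sample complexity for non-truthful mechanisms. In *EC '19*.

[15] A. R. Karlin, C. T. Nguyen, and Y. Peres. Selling in exclusive markets: Some observations on prior-free mechanism design. *ACM Transactions on Economics and Computation*, 1(2), 2013.

[16] R. Kleinberg and Y. Yuan. On the ratio of revenue to welfare in single-parameter mechanism design. In *EC '13*.

[17] G. J. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57(3):351–367, 1990.

[18] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.
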